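\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{The worst coupling in product and multiplier empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson's bounds on product and multiplier processes involve each factor separately and hold for every joint law of the factors. We ask which joint law is the worst. Let $X$ and $Y$ each have independent symmetric coordinates with regularly growing moments, for example Bernoulli, exponential, or Weibull of any shape. We show that the independent coupling maximizes the product process $\sum_i(\inr{X_i,s}\inr{Y_i,t}-\E\inr{X,s}\inr{Y,t})$ up to a constant, for all index sets, sample sizes and moments. The regularity condition is necessary. For an arbitrary set of bilinear forms we determine the worst case as well: dependence adds one term, a Bernoulli sum of contractions. These results follow from a decomposition of $X\otimes Y$ that also holds for heavy tails.
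\end{abstract}

\section{Introduction}

Many empirical processes are sums of products of two dependent factors. Let $F$ and $H$ be classes of functions on a probability space, let $\xi$ be one more function on that space, and write $f_i,h_i,\xi_i$ for the values of $f,h,\xi$ at $N$ independent sample points. The basic examples are the multiplier process and the product process,
$$
f\to\sum_{i=1}^N(\xi_if_i-\E\xi f)\qquad{\rm and}\qquad (f,h)\to\sum_{i=1}^N(f_ih_i-\E fh).
$$
Mendelson \cite{M} bounded both using a chaining functional $\tilde\Lambda=\tilde\Lambda_{s_0,u}$, in which the links at level $s\geq s_0$ are measured in the norm $2^{s/2}\sup_{1\leq p\leq u^22^s}\|f\|_{L_p}/\sqrt p$.

\begin{Theorem}[\cite{M}]\label{thm:M}
Let $q>4$, $u\geq\max\{8,\sqrt q\}$ and $d_q(F)=\sup_{f\in F}\|f\|_{L_q}$. Outside an event of probability $2\exp(-cu^22^{s_0})$, the product process is uniformly bounded by
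$$
c(q)\Big(u^2\tilde\Lambda(F)\tilde\Lambda(H)+u\sqrt N\big(d_q(F)\tilde\Lambda(H)+d_q(H)\tilde\Lambda(F)\big)\Big).
$$
\end{Theorem}

The companion bound on the multiplier process is of order $\sqrt N\|\xi\|_{L_q}\tilde\Lambda(F)$, for any $q>2$. Both bounds are computed from the two marginal laws, and the dependence between the factors plays no role in them. This suggests looking for the best bound with that property.

\begin{Question}\label{q}
Given the laws of the two factors, which coupling makes the process largest, and how large is it then?
\end{Question}

We answer this question for classes of linear functionals, $F=\{\inr{X,s}:s\in S\}$ and $H=\{\inr{Y,t}:t\in T\}$, generated by vectors $X\in\R^n$ and $Y\in\R^m$ of the following kind.

\begin{Definition}
A random vector $X=(x_1,\dots,x_n)$ is canonical if its coordinates are independent and symmetric. It is $\alpha$-regular if, in addition,
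$$
\|x_j\|_{L_{2p}}\leq\alpha\|x_j\|_{L_p}<\infty\qquad\mbox{for all $j$ and all $p\geq1$.}
$$
\end{Definition}

This growth condition appears in the comparison of weak and strong moments \cite{LS}. It holds for Bernoulli, gaussian and exponential coordinates, for all coordinates with log-concave tails, and for the Weibull laws $Pr(|x_j|>t)=\exp(-t^{1/\beta})$, $\beta>0$. Nothing will be assumed about the pair $(X,Y)$. For instance, $X$ may be uniform on $\{-1,1\}^n$ and $Y$ may be its image under an arbitrary permutation of the $2^n$ points.

For gaussian marginals Theorem \ref{thm:M} essentially answers Question \ref{q}, because by the majorizing measures theorem its bound is attained by independent factors. For other marginals it can be off by a power of the dimension.

\vskip0.3cm
\noindent{\bf Example.} Take Weibull coordinates with $\beta>1$, and $S=T=S^{n-1}$. Here $\|\inr{X,t}\|_{L_p}\geq c(\beta)p^\beta\|t\|_\infty$, and the sphere contains $2^n$ points that are $n^{-1/2}$-separated in $\ell_\infty$. The level $2^s\sim n$ therefore gives $\tilde\Lambda\geq c(\beta)n^{\beta-1/2}$, and the bound in Theorem \ref{thm:M} is at least of order $n^{2\beta-1}$. With independent factors the expected supremum is at most $c(\beta)(n+\sqrt{nN})$ \cite{V}.

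\subsection{Couplings and the convex order}

The product process is a linear function of $\sum_i(X_i\otimes Y_i-\E X\otimes Y)$, where $X\otimes Y=XY^T$. We shall compare $X\otimes Y$ with its decoupled version $X\otimes Y'$, in which $Y'$ is a copy of $Y$ that is independent of $X$.

\begin{Definition}
For integrable random vectors, write $V\preceq V'$ if $\E\phi(V)\leq\E\phi(V')$ for every real-valued convex function $\phi$.
\end{Definition}

This order is preserved by linear maps, by sums of independent vectors, and by forming a vector from independent coordinates. For symmetric real variables it suffices to test even convex functions that vanish at $0$. By Strassen's theorem \cite{S}, $V\preceq V'$ exactly when $V=\E(V'|V)$ in some coupling.

There are two obstacles to a direct comparison.

\begin{description}
\item{$\bullet$} \emph{Hidden correlation.} Let $X$ be a Bernoulli vector and let $Y=\eps X$ for an independent sign $\eps$. Then $\E X\otimes Y=0$, yet $|\inr{X,Y}|=n$, while $\inr{X,Y'}$ is of order $\sqrt n$.
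\item{$\bullet$} \emph{Aligned tails.} If $X=Y=\xi$ is scalar, then $\|XY\|_{L_p}=\|\xi\|_{L_{2p}}^2$, while $\|XY'\|_{L_p}=\|\xi\|_{L_p}^2$.
\end{description}

We will show that there are no other obstacles. The first is removed by subtracting a random matrix of bounded operator norm, and the second by raising the tail probabilities to a power.

\begin{Definition}
If $X$ is canonical and $0<\kappa<1$, let $X^{(\kappa)}$ be the canonical vector with
$$
Pr(|x_j^{(\kappa)}|>t)=Pr(|x_j|>t)^\kappa\qquad\mbox{for all $j$ and all $t\geq0$.}
$$
Also set $\sigma(X)=\max_j\|x_j\|_{L_2}$.
\end{Definition}

Classical decoupling inequalities \cite{dlPG} treat the coupling $Y=X$, or dependence through a filtration. Van Handel's theorem \cite{vH}, that subgaussian vectors are dominated by gaussian ones in the convex order, allows one to change the marginals, but it leaves the coupling in place. Recent sharp estimates for tensor products, such as \cite{ACS,CS}, concern subgaussian factors and particular norms.

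\subsection{The main results}

In all the statements, the joint law of $(X,Y)$ is arbitrary and $(X_i,Y_i)_{i=1}^N$ are independent copies of the pair. The sequence $(Y_i')$ is a copy of $(Y_i)$ that is independent of $(X_i)$. All index sets are bounded.

\begin{Theorem}\label{thm:product}
If $X$ and $Y$ are $\alpha$-regular, then for all $S\subset\R^n$, $T\subset\R^m$, $N\geq1$ and $p\geq1$,
\begin{align}\label{eq:product}
&\Big\|\sup_{s\in S,\,t\in T}\Big|\sum_{i=1}^N\big(\inr{X_i,s}\inr{Y_i,t}-\E\inr{X,s}\inr{Y,t}\big)\Big|\,\Big\|_{L_p}\nonumber\\
&\qquad\leq c(\alpha)\Big\|\sup_{s\in S,\,t\in T}\Big|\sum_{i=1}^N\inr{X_i,s}\inr{Y_i',t}\Big|\,\Big\|_{L_p}.
\end{align}
\end{Theorem}

Independence is one of the admissible couplings, so no bound that depends only on the marginals can improve on \eqref{eq:product} by more than a constant.

Regularity is necessary. Suppose that $\xi$ is symmetric with variance one, and that \eqref{eq:product} holds with a constant $K$ for $X=Y=\xi$, $N=1$ and all $p$. Then $\|\xi\|_{L_{2p}}^2\leq1+K\|\xi\|_{L_p}^2$, so $\xi$ is $\alpha$-regular with $\alpha^2=K+\|\xi\|_{L_1}^{-2}$.

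\vskip0.3cm
Hidden correlation becomes visible when the index set is not a product. Given a set $\T$ of $n\times m$ matrices and a random matrix $B$, put $\|B\|_{\T,p}=\|\sup_{A\in\T}|\inr{A,B}|\,\|_{L_p}$. A contraction is a matrix of operator norm at most one.

\begin{Theorem}\label{thm:bilinear}
Fix two $\alpha$-regular laws whose coordinates have variance one. For all $\T$, $N\geq1$ and $p\geq1$,
$$
\sup\Big\|\sum_{i=1}^N(X_i\otimes Y_i-\E X\otimes Y)\Big\|_{\T,p}\sim_\alpha
\Big\|\sum_{i=1}^NX_i\otimes Y_i'\Big\|_{\T,p}+\sup\Big\|\sum_{i=1}^N\eps_iU_i\Big\|_{\T,p}.
$$
The first supremum is over all couplings of the two laws, and the second is over all deterministic contractions $U_1,\dots,U_N$.
\end{Theorem}

The additional term does not depend on the marginals. Both theorems come from the next decomposition, which needs no regularity.

\begin{Theorem}\label{thm:main}
Given $0<\kappa<1$, one can find $0<\theta<1$ and $c$, depending only on $\kappa$, with the following property. Let $X$ and $Y$ be canonical vectors with any joint law. Take $X^{(\kappa)}$ and $Y^{(\theta)}$ to be independent, and assume that they are square integrable. Then
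$$
X\otimes Y=U+W,
$$
where $U$ and $W$ are functions of $(X,Y)$,
$$
\|U\|_{op}\leq c\,\sigma(X^{(\kappa)})\sigma(Y^{(\theta)})\ \mbox{ almost surely},\qquad{\rm and}\qquad W\preceq c\,X^{(\kappa)}\otimes Y^{(\theta)}.
$$
\end{Theorem}

Since $\kappa$ may be close to $1$, the coordinates of $X$ need only slightly more than two moments. The case $n=1$ gives a multiplier inequality under the moment assumption of \cite{M}, with $\tilde\Lambda$ replaced by the ordinary empirical process.

\begin{Theorem}\label{thm:multiplier}
Let $Y$ be $\alpha$-regular, and let $\xi\in L_q$, $q>2$, depend on $Y$ in any way. Then for all $T\subset\R^m$ and $N\geq1$,
$$
\E\sup_{t\in T}\Big|\frac1{\sqrt N}\sum_{i=1}^N\big(\xi_i\inr{Y_i,t}-\E\xi\inr{Y,t}\big)\Big|\leq c(q,\alpha)\|\xi\|_{L_q}\max_{k\leq N}\E\sup_{t\in T}\Big|\frac1{\sqrt k}\sum_{i=1}^k\inr{Y_i,t}\Big|.
$$
\end{Theorem}

The upper bounds extend to vectors that are dominated by canonical ones in the convex order (Section \ref{sec:lc}). Unlike Theorem \ref{thm:M}, they do not cover arbitrary function classes. Our proof gives $\theta$ of order $(1-\kappa)^2$. H\"older's inequality suggests that every $\theta<1-\kappa$ should be possible, and we leave this open.

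\vskip0.3cm
The proofs are organized around the largest correlation that a given random vector $V$ can have with a copy of $Y$. In Section \ref{sec:info} we relate this quantity to the information carried by a noisy observation of $V$. In Section \ref{sec:structure} we show that, given several independent variables, the copy of $Y$ may be required to be independent of all but one of them, at the cost of a constant factor and heavier tails. Two applications of this fact remove the dependence between $X$ and $Y$. The theorems above are deduced in Section \ref{sec:proofs}.

As for notation, $c,c_0,\dots$ are positive constants, absolute unless a dependence is indicated. We write $a\lesssim_\alpha b$ for $a\leq c(\alpha)b$, and $a\sim_\alpha b$ for a two-sided estimate. The $\eps_i$ are independent signs, $\|\cdot\|_{S_1}$ is the trace norm, and $d(T)=\sup_{t\in T}\|t\|_2$. Absolute values and powers of vectors are taken coordinatewise. Mutual information is denoted by $I(\cdot\,;\cdot)$.

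\section{Information and Bernoulli processes}\label{sec:info}

The ideas in this section are known. The functional $M$ is due to Fernique and was revived by Liu \cite{Liu}; see \cite{vH}. Bounding it from below by an integrated estimation error is Zadik's method \cite{Z}, and the use of Cauchy noise for Bernoulli processes is due to Liu and Zadik \cite{LZ}. Together, the two lemmas below are a version, for a random index, of the decomposition theorems in \cite{BL,BM,Tal}. We prove them in the form that we need.

A random variable is \emph{simple} if it takes finitely many values. We enlarge the probability space freely. When a new variable is specified by its joint law with an old variable $V$, it is taken to be conditionally independent of all the other old variables given $V$.

\subsection{Fernique's functional}

\begin{Definition}
Let $Y$ be an integrable random vector, and let $V$ and $a$ be simple. Set
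$$
M_Y(V|a)=\sup\E\inr{V,\bar Y},
$$
where $\bar Y$ ranges over the copies of $Y$ that are independent of $a$. When $a$ is constant we write $M_Y(V)$.
\end{Definition}

Thus $M_Y(V|a)$ is the average of $M_Y$ over the conditional laws of $V$ given $a$. It is sublinear in $V$, it is even in $V$ if $Y$ is symmetric, and it can only increase if $a$ is replaced by a function of $a$. By Strassen's theorem it is monotone in $Y$ with respect to $\preceq$, and $M_Y(V)$ is also monotone in $V$. Kantorovich duality reads
\begin{equation}\label{eq:dual}
M_Y(V)=\inf_\psi\Big(\E\max_v\big(\inr{v,Y}-\psi(v)\big)+\E\psi(V)\Big),
\end{equation}
where $v$ ranges over the values of $V$ and $\psi$ over the real functions on that set.

For $\lambda\in(0,1]^n$, let $\eta_\lambda$ be the canonical vector in $\{-1,0,1\}^n$ whose $j$-th coordinate is nonzero with probability $\lambda_j$. We write $M_\lambda$ for $M_{\eta_\lambda}$, so that $M_\one$ corresponds to the Bernoulli vector. If $\lambda\leq\lambda'$ then $\eta_\lambda\preceq\eta_{\lambda'}$. We will use the contraction principle in the form
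\begin{equation}\label{eq:contraction}
M_\lambda(|V|\,|a)\leq M_\lambda(V|a).
\end{equation}
To verify it, use \eqref{eq:dual}, condition on the support of $\eta_\lambda$, and remove one absolute value at a time. This is possible because, for any function $g$,
$$
\max_{v,v'}\big(g(v)+g(v')+|v_j|-|v_j'|\big)\leq\max_{v,v'}\big(g(v)+g(v')+v_j-v_j'\big).
$$

\subsection{Observations with Cauchy noise}

Let $Z=(Z_j)$ have independent standard Cauchy coordinates, and let $\Sigma$ contain each $j$ independently with probability $\lambda_j$. Take $Z$ and $\Sigma$ independent of each other and of everything else. For $r>0$ consider the observation $O_r=(\Sigma,(V_j+rZ_j)_{j\in\Sigma})$, and set
$$
J_\lambda(V|a)=\int_0^\infty I(V;O_r|a)\,dr.
$$
The integrand is nonincreasing, because one can increase $r$ by adding independent Cauchy noise.

\begin{Lemma}\label{lemma:lower}
For simple $V$ and $a$, one has $J_\lambda(V|a)\leq2\pi M_\lambda(V|a)$.
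\end{Lemma}

\proof Both sides are averages over the values of $a$, so we may assume that $a$ is constant. Let $V_\Sigma$ be the restriction of $V$ to $\Sigma$. Then $J_\lambda(V)=\E_\Sigma J_\one(V_\Sigma)$. Moreover $\E_\Sigma M_\one(V_\Sigma)\leq M_\lambda(V)$, since one may draw the support of $\eta_\lambda$ independently of $V$ and then choose the signs optimally. Hence we may also assume that $\lambda=\one$.

Put $R=(\arctan Z_j)_j$ and $e(r)=\E\|R-\E(R|V+rZ)\|_2^2$. Since $R\preceq\frac\pi2\eta_\one$, it is enough to show that
\begin{equation}\label{eq:two}
J_\one(V)\leq2\int_0^\infty e(r)\,dr\leq4M_R(V).
\end{equation}

For the first inequality, allow a separate noise level in each coordinate. Let $O=(V_j+r_jZ_j)_j$ and $\mathcal I(r_1,\dots,r_n)=I(V;O)$. Given $V=v$, the density of $O$ is
$$
f_v(x)=\prod_j\frac{r_j}{\pi((x_j-v_j)^2+r_j^2)}.
$$
With $\bar f=\E f_V$ we have $\mathcal I=\int(\E f_V\log f_V-\bar f\log\bar f)\,dx$. Locally uniformly in $(r_j)$, the ratios $f_v/f_{v'}$ are bounded and every derivative of $f_v$ is bounded by a multiple of $f_v$. We may therefore differentiate under the integral.

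The functions $f_v$ and $\bar f$ are harmonic in the pair $(x_j,r_j)$. Let $\nabla_j$ be the gradient in that pair. For each such function $f$, the Laplacian of $f\log f$ in $(x_j,r_j)$ equals $\|\nabla_jf\|_2^2/f$, and the second derivative in $x_j$ integrates to zero. At the point $O$,
$$
\nabla_j\log f_V=-\Theta_j/r_j\quad{\rm and}\quad\nabla_j\log\bar f=-\E(\Theta_j|O)/r_j,
$$
where $\Theta_j=(\sin2R_j,\cos2R_j)$. As $\Theta_j$ is a $2$-Lipschitz function of $R_j$,
$$
\partial_{r_j}^2\mathcal I=r_j^{-2}\,\E\|\Theta_j-\E(\Theta_j|O)\|_2^2\leq4r_j^{-2}\,\E\big(R_j-\E(R_j|O)\big)^2.
$$
In particular $\mathcal I$ is convex in $r_j$. It is also bounded, so $\partial_{r_j}\mathcal I\to0$ as $r_j\to\infty$.

Keep the other levels equal to $r$ and integrate over $r_j=\rho\geq r$. The error in estimating $R_j$ can only grow if the other levels are raised from $r$ to $\rho$. Summing over $j$,
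$$
-\frac d{dr}\mathcal I(r,\dots,r)\leq4\int_r^\infty\rho^{-2}e(\rho)\,d\rho.
$$
Also $\mathcal I(r,\dots,r)\to0$ as $r\to\infty$, because the ratios $f_v/f_{v'}$ tend to $1$ uniformly. Multiplying by $r$ and integrating gives the first inequality in \eqref{eq:two}.

For the second, let $h(z)=\sum_j\int_0^{z_j}\arctan u\,du$, so that $R=\nabla h(Z)$ and $0\leq\nabla^2h\leq{\rm Id}$. Fix $\psi$, and for $s>0$ set
$$
\Phi(s)=\max_v\Big(\frac{h(Z)-h(Z-s(v-V))}s-\psi(v)\Big)+\psi(V).
$$
The choice $v=V$ shows that $\Phi\geq0$. Since $\E\inr{V,R}=0$,
$$
\E\Phi(0+)=\E\max_v(\inr{v,R}-\psi(v))+\E\psi(V).
$$
Let $\hat v$ be the maximizer, with ties broken in a fixed order, and let $\hat Z=Z-s(\hat v-V)$. Both are functions of $V+Z/s$. The function $\Phi$ is a maximum of finitely many smooth functions, so for almost every $s$,
$$
-s^2\Phi'(s)=h(Z)-h(\hat Z)-\inr{\nabla h(\hat Z),Z-\hat Z}\geq\tfrac12\|R-\nabla h(\hat Z)\|_2^2.
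$$
The last step is the standard inequality for a convex function with a $1$-Lipschitz gradient. The right-hand side has expectation at least $e(1/s)/2$. Thus $\E\Phi(0+)\geq\frac12\int_0^\infty e(r)\,dr$, and \eqref{eq:dual} completes the proof.
\endproof

\begin{Lemma}\label{lemma:decomp}
Every simple $V$ is a sum $V'+V''$ of two functions of $V$ that satisfy
$$
\E\inr{\lambda,|V'|}+M_\lambda(V'')\leq cJ_\lambda(V).
$$
\end{Lemma}

\proof We may assume that $V$ is not constant, so that $J_\lambda(V)>0$.

Fix $r$. Let $f_v$ be the density of $O_r$ given $V=v$, let $\bar f=\E f_V$, and let $\mathcal H(v,w)=\int\sqrt{f_vf_w}$. Draw $\hat V$ from the conditional law of $V$ given $O_r$. The triple $(V,\hat V,O_r)$ has density $Pr(V=v)Pr(V=w)f_vf_w/\bar f$, and hence
$$
\E\frac{\bar f(O_r)}{\sqrt{f_V(O_r)f_{\hat V}(O_r)}\ \mathcal H(V,\hat V)}=1.
$$
Jensen's inequality gives $-\E\log\mathcal H(V,\hat V)\leq I(V;O_r)$, as in \cite{Zh}. The total variation distance between the Cauchy law and its shift by $u$ is $\frac2\pi\arctan(|u|/2)$, so their Hellinger affinity is at most $1-c\min\{1,u^2\}$. Since $\mathcal H$ factorizes over the coordinates,
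\begin{equation}\label{eq:posterior}
\E\sum_j\lambda_j\min\{1,(V_j-\hat V_j)^2/r^2\}\lesssim I(V;O_r).
\end{equation}

Let $V^0$ be a fixed value of $V$, and let $r_k=2^{-k}r_0$. For $k\geq1$ let $V^k$ be the vector $\hat V$ at level $r_k$, with the $V^k$ conditionally independent given $V$. Set
$$
I_k=I(V;V^k)\quad{\rm and}\quad D_k=\E\sum_j\lambda_j\min\{1,(V_j-V_j^k)^2/r_k^2\}.
$$
Choose $r_0$ so large that $\|V-V^0\|_\infty\leq r_0$ and $r_0D_0\leq J_\lambda(V)$. By \eqref{eq:posterior}, data processing and the monotonicity of $I(V;O_r)$,
\begin{equation}\label{eq:sum}
\sum_{k\geq0}r_k(I_k+D_k)\lesssim J_\lambda(V).
\end{equation}
Let $\Delta^k_j$ be the point of $[-2r_k,2r_k]$ nearest to $V_j^{k+1}-V_j^k$, and put
$$
Q=V^0+\sum_{k\geq0}\Delta^k,\qquad V''=\E(Q|V),\qquad V'=V-V''.
$$

Fix $j$, and let $\tau\geq1$ be the first $k$ for which $|V_j-V_j^k|>r_k$. If there is no such $k$ then $Q_j=V_j$. Otherwise the links with $k\leq\tau-2$ are not truncated, so
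$$
|V_j-Q_j|\leq r_{\tau-1}+\sum_{k\geq\tau-1}2r_k=10r_\tau.
$$
It follows that $\E\inr{\lambda,|V'|}\leq10\sum_kr_kD_k$.

Next, let $\eta$ be a copy of $\eta_\lambda$ coupled with $V$, and conditionally independent of $(V^k)$ given $V$. Then $\E\inr{V'',\eta}=\sum_k\E\inr{\Delta^k,\eta}$ and $I(\Delta^k;\eta)\leq I_k+I_{k+1}$. For $\|u\|_\infty\leq1$ one has $\log\E e^{\inr{u,\eta}}\leq\sum_j\lambda_ju_j^2$. The variational formula for relative entropy therefore yields
$$
\frac{\E\inr{\Delta^k,\eta}}{2r_k}\leq I(\Delta^k;\eta)+\E\sum_j\lambda_j\Big(\frac{\Delta_j^k}{2r_k}\Big)^2\leq I_k+I_{k+1}+D_k+D_{k+1}.
$$
Both estimates are now controlled by \eqref{eq:sum}.
\endproof

\section{Structural results: removing dependence}\label{sec:structure}

Let $a_1,\dots,a_L$ be independent simple random variables, $L\geq2$, and let $a_{-l}$ be the list with $a_l$ omitted. The main tool of this article is an inequality of Efron--Stein type for Fernique's functional.

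\begin{Theorem}\label{thm:split}
There is $\vartheta=\vartheta_L\in(0,1)$, of order $L^{-2}$, such that for every simple $V$ and every $\lambda$,
$$
M_\lambda(V)\lesssim_L\max_{l\leq L}M_{\lambda^\vartheta}(V|a_{-l}).
$$
\end{Theorem}

We first prove an inequality of this type for $J$, which settles the Bernoulli case.

\begin{Lemma}\label{lemma:Jsplit}
For every simple $V$,
\begin{equation}\label{eq:Jsplit}
J_\lambda(V)\leq2\pi L\max_lM_\lambda(V|a_{-l}).
\end{equation}
Consequently, for an absolute constant $c_0\geq1$,
\begin{equation}\label{eq:Bsplit}
M_\one(V)\leq c_0L\max_lM_\one(V|a_{-l}).
\end{equation}
\end{Lemma}

\proof Let $a=(a_1,\dots,a_L)$ and $O=O_r$. These are conditionally independent given $V$, so by the chain rule
\begin{align*}
I(V;O)&=\sum_lI(a_l;O|a_1,\dots,a_{l-1})+I(V;O|a),\\
I(V;O|a_{-l})&=I(a_l;O|a_{-l})+I(V;O|a).
\end{align*}
Because the $a_l$ are independent,
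$$
I(a_l;O|a_1,\dots,a_{l-1})=I(a_l;O,a_1,\dots,a_{l-1})\leq I(a_l;O,a_{-l})=I(a_l;O|a_{-l}).
$$
Thus $J_\lambda(V)\leq\sum_lJ_\lambda(V|a_{-l})$, and Lemma \ref{lemma:lower} gives \eqref{eq:Jsplit}. Finally, Lemma \ref{lemma:decomp} shows that $M_\one(V)\leq\E\|V'\|_1+M_\one(V'')\leq cJ_\one(V)$.
\endproof

When $\lambda$ is small, $M_\lambda$ can be much larger than $J_\lambda$: the support of $\eta_\lambda$ may be placed on the large coordinates of $V$. To handle this, we encode each rare event as a long run of equal signs and apply \eqref{eq:Bsplit} to those signs.

\begin{Lemma}\label{lemma:weak}
Let $b=1/(2c_0L)$ and $\vartheta=b^2/2$. For every simple $V$,
$$
M_\lambda(V)\leq\frac2b\Big(\E\inr{\lambda^\vartheta,|V|}+2\max_lM_{\lambda^\vartheta}(V|a_{-l})\Big).
$$
\end{Lemma}

\proof Let $\eta$ attain $M_\lambda(V)$. Obtain $\delta\in\{0,1\}^n$ from $|\eta|$ by erasing each coordinate independently with probability $1/2$. The $\delta_j$ are independent with means $\lambda_j/2$, and
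$$
\gamma:=\E\inr{|V|,\delta}\geq M_\lambda(V)/2.
$$
Let $k_j=\lfloor\log_2(2/\lambda_j)\rfloor\geq1$. Since $\lambda_j/2\leq2^{-k_j}$, there is an array $(\eps_{ji})_{j\leq n,\,i\leq k_j}$ of independent signs whose $j$-th row consists of ones whenever $\delta_j=1$. Consider the array $\tilde V_{ji}=|V_j|\delta_j/k_j$. Then $M_\one(\tilde V)\geq\E\inr{\tilde V,\eps}=\gamma$.

By \eqref{eq:Bsplit}, there are an index $l$ and another array of independent signs, independent of $a_{-l}$, whose row averages $\bar\eps_j$ satisfy
$$
\E\sum_j|V_j|\delta_j\bar\eps_j\geq2b\gamma.
$$
Let $\delta_j'$ be the indicator of $\{\bar\eps_j>b\}$. As $\bar\eps_j\leq b+\delta_j'$, we obtain $b\gamma\leq\E\inr{|V|,\delta'}$.

The vector $\delta'$ has independent coordinates and is independent of $a_{-l}$. By Hoeffding's inequality, $\E\delta_j'\leq\exp(-b^2k_j/2)\leq\lambda_j^\vartheta$. Symmetrization then gives $\delta'-\E\delta'\preceq2\eta_{\lambda^\vartheta}$. Hence
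$$
\E\inr{|V|,\delta'}\leq\E\inr{\lambda^\vartheta,|V|}+2M_{\lambda^\vartheta}(|V|\,|a_{-l}),
$$
and it remains to apply \eqref{eq:contraction}.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:split}.} Put $\nu=\lambda^\vartheta\geq\lambda$, and write $V=V'+V''$ as in Lemma \ref{lemma:decomp}, applied with $\nu$. Note that $M_\lambda(V'')\leq M_\nu(V'')$ and $M_\nu(V'|a_{-l})\leq M_\nu(V|a_{-l})+M_\nu(V'')$. Applying Lemma \ref{lemma:weak} to $V'$,
\begin{align*}
M_\lambda(V)&\lesssim_L\E\inr{\nu,|V'|}+M_\nu(V'')+\max_lM_\nu(V|a_{-l})\\
&\lesssim J_\nu(V)+\max_lM_\nu(V|a_{-l}).
\end{align*}
The claim follows from \eqref{eq:Jsplit}.
\endproof

We can now separate two vectors of the form $\eta_\lambda$. Let $D_\lambda$ be the diagonal matrix with entries $\sqrt{\lambda_j}$.

\begin{Theorem}\label{thm:selectors}
Given $0<\kappa<1$, there is $\theta\in(0,1)$ with the following property. Let $\eta$ and $\eta'$ be copies of $\eta_\lambda$ and $\eta_\mu$, and let $A$ be a simple random matrix, with any joint law. Then
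$$
\E\inr{A,\eta\otimes\eta'}\lesssim_\kappa M_\Gamma(A)+\E\|D_{\lambda^\kappa}AD_{\mu^\theta}\|_{S_1},
$$
where $\Gamma=\eta_{\lambda^\kappa}\otimes\eta_{\mu^\theta}$ has independent factors.
\end{Theorem}

\proof Let $L\geq2$ be the smallest integer with $1-1/L\geq\kappa$. Set $\nu=\mu^{\vartheta_L}$ and $\theta=\vartheta_L\vartheta_2$. Directly from the definition of $M$ and its monotonicity,
\begin{equation}\label{eq:decoupled}
M_\nu(A^T\zeta|\zeta)\leq M_{\mu^\theta}(A^T\zeta|\zeta)\leq M_\Gamma(A)
\end{equation}
for every simple $\zeta\preceq\eta_{\lambda^\kappa}$, however it is coupled with $A$.

Obtain $\tilde\eta$ from $\eta$ by keeping each coordinate independently with probability $2^{1-L}$ and erasing it otherwise. Then
$$
\E\inr{A,\eta\otimes\eta'}=2^{L-1}\E\inr{A^T\tilde\eta,\eta'}\leq2^{L-1}M_\mu(A^T\tilde\eta).
$$

Define the \emph{common part} of several vectors coordinatewise: it is their common value where they all agree, and $0$ elsewhere. The common part of $L$ independent copies of $\eta_{\lambda^{1/L}}$ is distributed as $\tilde\eta$. We may therefore construct such copies $a_1,\dots,a_L$ whose common part is $\tilde\eta$, and which are conditionally independent of $A$ given $\tilde\eta$.

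Let $\zeta^l$ be the common part of $a_{-l}$. Its law is that of $\eta_{\lambda'}$, where $\lambda'=2^{2-L}\lambda^{1-1/L}\leq\lambda^\kappa$. Put $w^l=\zeta^l-\tilde\eta$. By Theorem \ref{thm:split}, for some $l$,
$$
M_\mu(A^T\tilde\eta)\lesssim_LM_\nu(A^T\tilde\eta|a_{-l})\leq M_\nu(A^T\zeta^l|\zeta^l)+M_\nu(A^Tw^l).
$$
The first term is bounded by \eqref{eq:decoupled}.

For the second term, condition on $(A,\tilde\eta)$. The coordinates of $w^l$ are then independent. If $\tilde\eta_j\neq0$ then $w_j^l=0$. If $\tilde\eta_j=0$ then $w_j^l$ is symmetric, takes values in $\{-1,0,1\}$, and is nonzero with probability
$$
\frac{\lambda_j'-2^{1-L}\lambda_j}{1-2^{1-L}\lambda_j}\leq\lambda_j'\leq\lambda_j^\kappa.
$$
Hence $A^Tw^l\preceq A^T\zeta$, where $\zeta$ is a copy of $\eta_{\lambda^\kappa}$ that is independent of $A$. This allows a second application of Theorem \ref{thm:split}, to the two independent variables $A$ and $\zeta$:
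$$
M_\nu(A^Tw^l)\leq M_\nu(A^T\zeta)\lesssim M_{\mu^\theta}(A^T\zeta|\zeta)+M_{\mu^\theta}(A^T\zeta|A).
$$
Once more, \eqref{eq:decoupled} bounds the first term. In the last term $A$ may be treated as fixed. For any coupling of $\zeta$ with a copy $\zeta'$ of $\eta_{\mu^\theta}$, the Cauchy--Schwarz inequality shows that $D_{\lambda^\kappa}^{-1}\E(\zeta\otimes\zeta')D_{\mu^\theta}^{-1}$ is a contraction. So the last term is at most $\E\|D_{\lambda^\kappa}AD_{\mu^\theta}\|_{S_1}$.
\endproof

\section{Proofs of the main results}\label{sec:proofs}

We begin with a consequence of Strassen's theorem. Let $X\preceq X_0$ and $Y\preceq Y_0$, with $X_0$ and $Y_0$ square integrable, and let $\mathcal F$ be the $\sigma$-algebra of the original space. One can realize $X_0$ and $Y_0$ so that they are conditionally independent given $\mathcal F$, with conditional means $X$ and $Y$. In this coupling,
\begin{equation}\label{eq:lift}
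X\otimes Y=\E(X_0\otimes Y_0|\mathcal F).
\end{equation}

\subsection{The decomposition}

\noindent{\bf Proof of Theorem \ref{thm:main}.} Take $\theta$ from Theorem \ref{thm:selectors}. Put $\Xi=X^{(\kappa)}\otimes Y^{(\theta)}$ and $\bar\sigma=\sigma(X^{(\kappa)})\sigma(Y^{(\theta)})$. We first show that for every simple random matrix $A$,
\begin{equation}\label{eq:maindual}
\E\inr{A,X\otimes Y}\leq c(\kappa)\big(M_\Xi(A)+\bar\sigma\,\E\|A\|_{S_1}\big).
\end{equation}

Fix an integer $K$, and obtain $\bar X$ from $X$ by erasing the coordinates whose absolute value lies outside $(2^{-K},2^K]$. Consider the pairs $(j,k)$ with $|k|\leq K$ and $\lambda_{jk}:=Pr(|x_j|>2^k)>0$. Define a linear map by $(Bz)_j=\sum_k2^kz_{jk}$. We claim that
\begin{equation}\label{eq:dyadic}
\bar X\preceq2B\eta_\lambda\qquad{\rm and}\qquad B\eta_{\lambda^\kappa}\preceq4X^{(\kappa)}.
\end{equation}
It suffices to check one coordinate. The leading nonzero term of $(B\eta_\lambda)_j$, taken to be $0$ if there is none, is a conditional expectation of the whole sum. Its absolute value is at least $2^k$ with probability at least $\lambda_{jk}$. Twice that absolute value therefore dominates $|\bar x_j|$ stochastically, which proves the first relation. For the second, the sum is at most twice its leading term in absolute value. An even convex $\phi$ with $\phi(0)=0$ is superadditive on $[0,\infty)$, so
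$$
\E\phi\big((B\eta_{\lambda^\kappa})_j\big)\leq\sum_k\lambda_{jk}^\kappa\phi(2^{k+1})\leq\E\sum_{k:\,2^k<|x_j^{(\kappa)}|}\phi(2^{k+1})\leq\E\phi(4x_j^{(\kappa)}).
$$

Define $\bar Y$, $\mu$ and $B'$ from $Y$ in the same way. By \eqref{eq:lift}, there are copies $\eta,\eta'$ of $\eta_\lambda,\eta_\mu$ with
$$
\E\inr{A,\bar X\otimes\bar Y}=4\,\E\inr{B^TAB',\eta\otimes\eta'}.
$$
Apply Theorem \ref{thm:selectors} to $B^TAB'$. By \eqref{eq:dyadic}, $B\Gamma B'^T\preceq16\,\Xi$, and thus $M_\Gamma(B^TAB')\leq16M_\Xi(A)$. The matrix $BD_{\lambda^\kappa}^2B^T$ is the covariance of $B\eta_{\lambda^\kappa}$ and is diagonal, so $\|BD_{\lambda^\kappa}\|_{op}\leq4\sigma(X^{(\kappa)})$. The same argument applies to $B'$, and the trace norm term is at most $16\bar\sigma\E\|A\|_{S_1}$. Letting $K\to\infty$ proves \eqref{eq:maindual}.

In the $L_1$ space of matrix-valued functions of $(X,Y)$, consider
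$$
\mathcal U=\{U:\|U\|_{op}\leq c(\kappa)\bar\sigma\ {\rm a.s.}\}\quad{\rm and}\quad\mathcal W=\{W:W\preceq c(\kappa)\Xi\}.
$$
Both sets are convex, closed and uniformly integrable. They are therefore weakly compact, and so is $\mathcal U+\mathcal W$. If $X\otimes Y$ were outside this sum, a bounded matrix-valued function $A$ of $(X,Y)$ would separate it strictly from the sum. By uniform approximation, $A$ may be taken simple. However,
$$
\sup_{U\in\mathcal U}\E\inr{A,U}=c(\kappa)\bar\sigma\,\E\|A\|_{S_1}\quad{\rm and}\quad\sup_{W\in\mathcal W}\E\inr{A,W}\geq c(\kappa)M_\Xi(A),
$$
the latter because $c(\kappa)\E(\Xi|A)\in\mathcal W$ for every coupling of $\Xi$ with $A$. This contradicts \eqref{eq:maindual}.
\endproof

For regular vectors the change of tails costs only a constant.

\begin{Lemma}\label{lemma:regular}
If $X$ is $\alpha$-regular and $0<\theta<1$, then $X^{(\theta)}\preceq c(\alpha,\theta)X$.
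\end{Lemma}

\proof Let $x$ be a nonzero coordinate and let $u_0=(2\alpha)^{-2}$. There is $K=K(\alpha,\theta)$ such that for all $p\geq1$,
$$
Pr(|x|>\|x\|_{L_p}/2)\geq u_0^p\qquad{\rm and}\qquad Pr(|x|>K\|x\|_{L_p})^\theta\leq u_0^p.
$$
The first estimate is the Paley--Zygmund inequality for $|x|^p$. The second is Markov's inequality with exponent $p\theta^{-1}\log(1/u_0)$, combined with regularity.

Given $t$ with $u=Pr(|x^{(\theta)}|>t)>0$, choose $p\geq1$ so that $u_0^p=u_0u$. The second estimate forces $t<K\|x\|_{L_p}$, and then the first gives $Pr(2K|x|>t)\geq u_0u$. Hence, for even convex $\phi$ with $\phi(0)=0$,
$$
\E\phi(x^{(\theta)})\leq u_0^{-1}\E\phi(2Kx)\leq\E\phi(2Kx/u_0).
$$
\endproof

Thus, if $X$ and $Y$ are $\alpha$-regular and their coordinates have variance one, then
\begin{equation}\label{eq:regular}
X\otimes Y=U+W,\qquad\|U\|_{op}\leq c(\alpha),\qquad W\preceq c(\alpha)X\otimes Y'.
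\end{equation}
We use this normalization from now on. In Theorems \ref{thm:product} and \ref{thm:multiplier} it is achieved by discarding zero coordinates and rescaling the index sets. Since $\E|x_j|\geq1/\alpha$, the inequalities of Jensen and Khintchine give
\begin{equation}\label{eq:khin}
\eta_\one\preceq\alpha X\qquad{\rm and}\qquad\E|\inr{X,s}|\geq c\alpha^{-1}\|s\|_2,
\end{equation}
and likewise for $Y$.

\subsection{The multiplier process}

\noindent{\bf Proof of Theorem \ref{thm:multiplier}.} Denote the maximum on the right-hand side by $E$. By symmetrization we may replace $\xi$ by $x=\eps\xi$, at the cost of a factor $2$. Then $\E xY=0$. Choose $\kappa<1$ with $\kappa q>2$. By Markov's inequality,
$$
\|x^{(\kappa)}\|_{L_2}+\int_0^\infty Pr(|x^{(\kappa)}|>u)^{1/2}\,du\lesssim_q\|\xi\|_{L_q}.
$$
Theorem \ref{thm:main} and Lemma \ref{lemma:regular} give $xY=U+W$, where $\|U\|_2\lesssim_{q,\alpha}\|\xi\|_{L_q}$ and $W\preceq c(q,\alpha)x^{(\kappa)}Y'$. Both vectors are centred. Therefore,
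$$
\E\sup_{t\in T}\Big|\sum_i\inr{U_i,t}\Big|\leq d(T)\,\E\Big\|\sum_iU_i\Big\|_2\lesssim_{q,\alpha}\sqrt N\|\xi\|_{L_q}d(T),
$$
and $d(T)\lesssim_\alpha E$ by \eqref{eq:khin}.

The contribution of $W$ is dominated by a process with independent multipliers, to which the classical argument \cite{LT} applies. Absorb the signs of the multipliers into the $Y_i'$, and integrate over the level sets of $|x_i^{(\kappa)}|$. If $N_u$ is the number of $i$ with $|x_i^{(\kappa)}|>u$, then
$$
\E\sup_{t\in T}\Big|\sum_ix_i^{(\kappa)}\inr{Y_i',t}\Big|\leq E\int_0^\infty\E\sqrt{N_u}\,du\lesssim_q\sqrt N\|\xi\|_{L_q}E.
$$
\endproof

\subsection{Bilinear and product processes}

\noindent{\bf Proof of Theorem \ref{thm:bilinear}.} In \eqref{eq:regular} we have $\E W=0$, so
$$
\sum_i(X_i\otimes Y_i-\E X\otimes Y)=\sum_i(U_i-\E U)+\sum_iW_i.
$$
The second sum is dominated in the convex order by $c(\alpha)\sum_iX_i\otimes Y_i'$. Symmetrizing the first sum and conditioning on the $U_i$ gives the upper bound.

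In the lower bound, the first term is produced by the independent coupling. For the second we use Krivine's device \cite{K}. Let $D$ and $D'$ be the diagonal matrices with entries $\E|x_j|$ and $\E|y_k|$. If $U$ is a contraction, so is $\tilde U=\alpha^{-2}D^{-1}UD'^{-1}$. Entrywise powers of a contraction are contractions, so the matrix $(\sin(\tilde U_{jk}/2))$ has norm at most $\sinh(1/2)<1$. It is therefore the cross-covariance of two standard, jointly gaussian vectors $G$ and $G'$, and
$$
\E\,{\rm sign}(G_j)\,{\rm sign}(G_k')=\tilde U_{jk}/\pi.
$$
Use these signs for $X$ and $Y$, and draw all the absolute values independently. This is a coupling of the given laws with $\E X\otimes Y=U/(\pi\alpha^2)$.

Given $U_1,\dots,U_N$, use this coupling with $U=\eps U_\iota$, where $\iota$ is uniform on $\{1,\dots,N\}$. The resulting mixture has $\E X\otimes Y=0$. By Jensen's inequality,
$$
\pi\alpha^2\Big\|\sum_iX_i\otimes Y_i\Big\|_{\T,p}\geq\Big\|\sum_i\eps_iU_{\iota_i}\Big\|_{\T,p}\geq(1-e^{-1})\Big\|\sum_k\eps_kU_k\Big\|_{\T,p}.
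$$
For the last step, keep only the first occurrence of each value of $\iota_i$, and then average over the set of values that occur. Each value occurs with probability $1-(1-1/N)^N\geq1-e^{-1}$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:product}.} We may assume that $S$ and $T$ are symmetric. Let $\T=\{s\otimes t:s\in S,\,t\in T\}$. By Theorem \ref{thm:bilinear}, it suffices to bound the contraction term by the decoupled term. Let $b(T)=\E\sup_{t\in T}\sum_{i\leq N}\sum_j\eps_{ij}t_j$, and set
$$
P=d(S)b(T)+d(T)b(S)+d(S)d(T)\min\{\sqrt{pN},N\}.
$$

Fix $s\in S$ and average over the absolute values of the $\inr{X_i,s}$. Using \eqref{eq:khin},
\begin{align*}
\Big\|\sum_iX_i\otimes Y_i'\Big\|_{\T,p}&\gtrsim_\alpha\|s\|_2\Big\|\sup_{t\in T}\sum_i\inr{Y_i',t}\Big\|_{L_p}\\
&\gtrsim_\alpha\|s\|_2\Big(b(T)+d(T)\Big\|\sum_i\eps_i\Big\|_{L_p}\Big).
\end{align*}
Recall that $\|\sum_i\eps_i\|_{L_p}\sim\min\{\sqrt{pN},N\}$. Exchanging the roles of $S$ and $T$, we find that the decoupled term is at least $c(\alpha)P$.

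It remains to show that $\|\sum_i\eps_iU_i\|_{\T,p}\lesssim P$ for all contractions $U_i$. Let $w$ denote the gaussian width. The theorem of Bednorz and Lata{\l}a \cite{BL} states that a set whose Bernoulli process has expected supremum $b$ is contained in $cbB_1+T_2$, where $B_1$ is the unit ball of $\ell_1$ and $w(T_2)\leq cb$.

Apply this to $\{(t,\dots,t):t\in T\}\subset\R^{mN}$ and average the $N$ blocks. The averaging map has Euclidean norm $N^{-1/2}$ and sends $B_1$ into $N^{-1}B_1$. We obtain a set $\tilde T$ with $w(\tilde T)\lesssim b(T)/\sqrt N$, such that every point of $T$ is within Euclidean distance $cb(T)/N$ of $\tilde T$. Projecting $\tilde T$ onto the ball of radius $d(T)$ preserves both properties, because this projection is $1$-Lipschitz and fixes $T$. So we may assume that $d(\tilde T)\leq d(T)$. Construct $\tilde S$ in the same way.

Replacing $S\times T$ by $\tilde S\times\tilde T$ in the supremum of $\sum_i\eps_i\inr{s,U_it}$ costs at most $c(d(S)b(T)+d(T)b(S))$. On $\tilde S\times\tilde T$, the $L_2$ increments of this process are bounded by
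$$
\sqrt N\big(d(S)\|t-t'\|_2+d(T)\|s-s'\|_2\big).
$$
Replace the signs by gaussian variables and apply the Sudakov--Fernique inequality. The expected supremum over $\tilde S\times\tilde T$ is then at most $c\sqrt N(d(S)w(\tilde T)+d(T)w(\tilde S))\lesssim P$.

Finally, every summand on $S\times T$ is bounded by $d(S)d(T)$. By the bounded differences inequality and the trivial bound, the $L_p$ norm of the supremum exceeds its mean by at most $cd(S)d(T)\min\{\sqrt{pN},N\}$.
\endproof

\subsection{Couplings of unconditional log-concave vectors}\label{sec:lc}

Conditional expectation preserves both a bound on the operator norm and domination in the convex order. By \eqref{eq:lift}, the decomposition therefore applies whenever $X\preceq X_0$ and $Y\preceq Y_0$ for canonical vectors $X_0,Y_0$, with the bounds computed from $X_0$ and $Y_0$. This covers vectors with independent centred coordinates that are not symmetric. It also covers the last example in \cite{M}.

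Indeed, let $X$ be isotropic, unconditional and log-concave, and let $\mathcal E$ have independent symmetric exponential coordinates. By \cite{La}, in every dimension and for every bounded $T$,
$$
\E\sup_{t\in T}\inr{X,t}\leq c\,\E\sup_{t\in T}\inr{\mathcal E,t}.
$$
A vector formed from independent copies of $X$ belongs to the same class. Liu's tensorization principle \cite[Proposition 3.1]{vH} states that if $V$ is simple with rational probabilities, then $M_X(V)$ is the limit of $k^{-1}\E\max\sum_{i\leq k}\inr{X_i,v_i}$. Here the maximum is over the sequences $(v_i)$ whose empirical law is the law of $V$, and $k\to\infty$ through the values for which such sequences exist. Hence $M_X(V)\leq cM_{\mathcal E}(V)$, and by continuity this holds for all simple $V$.

Let $\phi(x)=\max_v(\inr{v,x}-\psi(v))$ be a maximum of finitely many affine functions, and let $V$ be the maximizer at $x=X$. Then
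$$
\E\phi(X)\leq M_X(V)-\E\psi(V)\leq M_{c\mathcal E}(V)-\E\psi(V)\leq\E\phi(c\mathcal E).
$$
By monotone approximation, $X\preceq c\mathcal E$.

Consequently, if $X$ and $Y$ are isotropic, unconditional and log-concave, with any joint law, then
$$
X\otimes Y=U+W,\qquad\|U\|_{op}\leq c,\qquad W\preceq c\,\mathcal E\otimes\mathcal E',
$$
where $\mathcal E$ and $\mathcal E'$ are independent. The upper bounds in Theorems \ref{thm:product} and \ref{thm:bilinear} hold for such a pair, with independent exponential vectors on the right-hand side and absolute constants.

\end{document}
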